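# One Half Is the Threshold: Safe Learning Rates for Quasi-Hyperbolic Momentum on Quadratic Losses with Reversible Markov Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how far the convergence theory of Quasi-Hyperbolic Momentum (QHM) extends from one fixed Hessian to temporally correlated data. We consider constant hyperparameters $(\alpha,\beta,\nu)$ and convex, $L$-smooth quadratic losses with a positive definite average Hessian, selected by a finite, stationary, reversible Markov chain. A learning rate is *safe* if it gives mean-square stability on every such stream, whatever the dimension and the mixing time. For $\beta\nu\ge1/2$, we prove that the supremum of the safe values of $\alpha L$ is exactly the root $h\in(0,2]$ of
$$(1-\beta)(2-h)=(\sqrt{2\beta\nu}-1)^2\,h\,(2-(1-\nu)h).$$
Above this value, the mean-square error grows exponentially on a stream of two scalar losses. For $\beta\nu<1/2$, the supremum lies between $1/(1-\beta\nu)$ and $2$, and it equals $2$ for chains without negative eigenvalues. Hence, in this model, one can send $\beta\to1$ at a fixed safe learning rate if and only if $\nu\le1/2$. The value $\nu=0.5$, which Sun, Huai, Jha and Zhang recommended on the basis of a truncated PAC-Bayesian bound, is the largest with this property.

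**CCS CONCEPTS:** Mathematics of computing → Markov processes; Convex optimization.

**KEYWORDS:** Quasi-Hyperbolic Momentum; Markovian Data; Mean-Square Stability; Lower Bound

## 1 INTRODUCTION

Momentum methods reuse old gradients, and these may have been computed on a different loss from the current one. This happens when training moves between tasks without resetting the optimizer, when mini-batches are repeated [6], and when data arrive along a random walk. Plain stochastic gradient descent (SGD) tolerates such changes: with $\alpha L\le2$, each step on a convex, $L$-smooth loss is non-expansive. Momentum has no such guarantee, and correlated inputs can make it diverge [3].

QHM [13] is a convenient family in which to study this problem, since it contains stochastic heavy ball (SHB) and Nesterov's method (NAG). Sun et al. [14] analyze it on a fixed quadratic with additive noise. From a second-order term in their generalization bound, they recommend $\beta$ close to 1 and $\nu=0.5$, in place of the default $(0.999,0.7)$ of [13]. Their convergence condition gives no special role to $\nu=0.5$. In fact, the range of learning rates that it allows grows with $\nu$.

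We ask how much of that range survives when the Hessian changes with the data. For finite reversible Markov streams of convex quadratic losses (Assumption 1), our contributions are as follows.

- We prove a mean-square stability condition for QHM that involves neither the mixing time nor the dimension. The Hessians need not commute. For $\beta\nu\le1/2$ and $\alpha L\le\beta$, we also give a finite-time error bound.
- We construct divergent scalar examples that match this condition exactly whenever $\beta\nu\ge1/2$. For chains without negative eigenvalues, the match is exact for all $(\beta,\nu)$.
- We obtain a phase transition at $\nu=1/2$. At $\beta=0.999$, the safe limit of $\alpha L$ is about $0.0297$ for $\nu=0.7$ and at least $1.998$ for $\nu=0.5$.

Section 2 gives the model. Sections 3 and 4 state the convergence and divergence results, and Section 5 turns them into tuning rules. Section 6 discusses earlier work and Section 7 concludes. The proofs are in the Appendix (Section 8).

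## 2 BACKGROUND

### 2.1 QHM and Its Special Cases

Fix $\alpha>0$, $\beta\in(0,1)$ and $\nu\in(0,1]$. From a deterministic $\theta_0\in\mathbb R^d$ and $m_{-1}=0$, QHM iterates
$$m_k=(1-\beta)\hat g_k+\beta m_{k-1},\qquad \theta_{k+1}=\theta_k-\alpha[(1-\nu)\hat g_k+\nu m_k].\tag{1}$$
SHB is the case $\nu=1$ and NAG is the case $\nu=\beta$. Their step size in the unnormalized convention is $\alpha(1-\beta)$.

Write $\kappa\triangleq\beta\nu$. The search direction is $(1-\kappa)\hat g_k+\kappa m_{k-1}$, so $\kappa$ is the weight placed on the past.

### 2.2 Markov Streams

**Assumption 1 (Quadratic stream).** *Let $(i_k)$ be a finite, irreducible, stationary Markov chain with transition matrix $P$ and stationary law $\pi$. The stochastic gradient is*
$$\hat g_k=A_{i_k}(\theta_k-\theta^*)+\xi_k,\qquad 0\preceq A_i\preceq LI,\qquad \textstyle\sum_i\pi_iA_i\succeq\mu I,$$
*with $\mu>0$. The $\xi_k$ are i.i.d., independent of the chain, and have mean zero and covariance $\Sigma$. We translate so that $\theta^*=0$.*

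The stream is *reversible* if $\pi_iP_{ij}=\pi_jP_{ji}$ for all $i,j$. A chain with one state gives the quadratic model of [14]. Independent mini-batches and random walks on undirected graphs are also reversible. So is the rule "keep the current loss with a fixed probability, otherwise redraw it", whose transition matrix has no negative eigenvalues.

If the losses have different minimizers, the difference between two runs on the same data obeys the above recursion with $\Sigma=0$. Our stability results then describe whether the initialization is forgotten.

The second moments of $(\theta_k,m_{k-1})$, conditioned on the state of the chain, obey an affine recursion [7]. QHM is *mean-square stable* if the linear part of this recursion has spectral radius below one. In that case $\mathbb E\|\theta_k\|^2$ is bounded, and it decays geometrically if $\Sigma=0$.

**Definition 1 (Safe learning rate).** *$h_{\rm safe}(\beta,\nu)$ is the supremum of the numbers $H$ such that QHM is mean-square stable on every reversible stream with $\alpha L\le H$, in every dimension.*

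## 3 CONVERGENCE OF MOMENTUM SCHEMES ON REVERSIBLE STREAMS

### 3.1 The Stability Threshold

Let $\delta\triangleq\max\{\sqrt{2\kappa}-1,0\}$. If $\kappa\le1/2$, set $h^*=2$. Otherwise let $h^*$ be the solution in $(0,2)$ of
$$\delta^2h\Big(1+\frac{\nu h}{2-h}\Big)=1-\beta.\tag{2}$$
The solution is unique because the left side increases from $0$ to $\infty$.

The analysis rests on a change of variables. Define
$$s\triangleq\min\Big\{\sqrt{\tfrac{\kappa}{1-\kappa}},1\Big\},\quad r\triangleq(1-\beta)(1+s^2),\quad v_k\triangleq\frac{\alpha(s+\delta)}{r}m_{k-1},\quad w_k\triangleq\begin{bmatrix}\theta_k-\delta v_k\\v_k\end{bmatrix}.$$
Then $0<r\le1$ and $(s+\delta)^2=\kappa(1+s^2)$. Equation (1) gives
$$(1+s^2)(v_{k+1}-v_k)=(s+\delta)\alpha\hat g_k-rv_k,\qquad \theta_{k+1}-\theta_k=-\alpha\hat g_k+(s+\delta)(v_{k+1}-v_k).$$
In block form, this is
$$B(w_{k+1}-w_k)=-E(\alpha A_{i_k})w_k+\alpha\begin{bmatrix}-\xi_k\\\delta\xi_k\end{bmatrix},\tag{3}$$
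where
$$B=I+s\Omega,\qquad\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad E(h)=\begin{bmatrix}h&\delta h\\-\delta h&r-\delta^2h\end{bmatrix}.$$

**Theorem 1.** *Under Assumption 1, QHM is mean-square stable on a reversible stream if either*

*(a) $\alpha L<\min\{h^*,\,1/(1-\beta\nu)\}$, or*

*(b) $\alpha L<h^*$ and $P$ has no negative eigenvalues.*

*When $\beta\nu\ge1/2$, condition (a) is simply $\alpha L<h^*$.*

**Remark 3.1 (Why one half).** For $\kappa\le1/2$, the matrix $E$ is block diagonal and positive semidefinite. Equation (3) is then gradient descent with the complex step size $1/(1+\mathrm is)$, whose angle has magnitude $\arcsin\sqrt\kappa$. Passing to second moments doubles this angle. Reversibility cancels the skew-symmetric part in the resulting energy identity. The remaining part is nonnegative as long as the doubled angle is at most $90^\circ$, that is, $\kappa\le1/2$.

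### 3.2 A Finite-Time Bound

As in Theorem 1 of [14], the error has a deterministic part and a stochastic part.

**Theorem 2.** *Consider a reversible stream under Assumption 1. Let $\gamma\in(0,1]$ be such that every eigenvalue of $P$ other than $1$ is at most $1-\gamma$. Suppose $\beta\nu\le1/2$ and $\alpha L\le\beta$, and put*
$$\lambda=\min\Big\{1-\beta,\ \alpha\mu,\ \frac{\gamma\mu}{L}\max\{1-2\beta\nu,\,1-\beta\}\Big\}.$$
*Then $\mathbb E\|\theta_k\|^2\le\varepsilon_d+\varepsilon_s$ for all $k$, where, with $C=1012$,*
$$\varepsilon_d=\frac{C\sqrt d}{\lambda}\Big(1-\frac\lambda C\Big)^k\|\theta_0\|^2,\qquad\varepsilon_s=\frac{C\sqrt d}{\lambda}\alpha^2\|\Sigma\|_F.$$

Slow mixing affects the rate but places no restriction on $\alpha$. We do not claim that this rate or its prefactors are optimal.

## 4 DIVERGENCE BEYOND THE THRESHOLD

**Theorem 3.** *If $\alpha L>h^*$, there is a reversible stream satisfying Assumption 1, with $d=1$, $\Sigma=0$, two states and no negative eigenvalue, on which every $\theta_0\ne0$ gives*
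$$\limsup_{k\to\infty}\,(\mathbb E\,\theta_k^2)^{1/k}>1.$$

The example alternates bursts of one quadratic loss with long pauses. A burst loads the momentum buffer, which carries the iterate past the minimizer during the pause. Combining Theorems 1 and 3 gives the main result.

**Corollary 4.1.** *If $\beta\nu\ge1/2$, then $h_{\rm safe}=h^*$. If $\beta\nu<1/2$, then $1/(1-\beta\nu)\le h_{\rm safe}\le2$. Among reversible streams without negative eigenvalues, the threshold is $h^*$ for all $(\beta,\nu)$.*

In the exact cases, high dimension and non-commuting Hessians are thus no worse than two scalar losses. The next example, an instance of the known resonance mechanism [3], shows that this conclusion needs reversibility.

**Proposition 4.2.** *If $\alpha L>\frac{2(1-\beta)}{1-\beta+2\beta\nu}$, there is a cyclic stream in $\mathbb R^2$ satisfying Assumption 1, and a $\theta_0$, with $\limsup_k(\mathbb E\|\theta_k\|^2)^{1/k}>1$.*

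## 5 GUIDELINES FOR CORRELATED DATA

These guidelines concern worst-case mean-square stability under Assumption 1. They make no claim about test accuracy.

### 5.1 Keep $\nu$ at most 0.5 when $\beta$ is close to 1

**Corollary 5.1.** *If $\nu\le1/2$, then $h_{\rm safe}\ge1$ for every $\beta$. At $\nu=1/2$, $h_{\rm safe}\to2$ as $\beta\to1$. For fixed $\nu>1/2$,*
$$h_{\rm safe}\sim\frac{1-\beta}{(\sqrt{2\nu}-1)^2}\qquad(\beta\to1).$$

*Proof.* The first two claims follow from Corollary 4.1. For $\nu>1/2$ we have $\delta\to\sqrt{2\nu}-1>0$, so (2) gives $h^*\to0$ and $\delta^2h^*\sim1-\beta$. □

### 5.2 NAG tolerates a larger learning rate than SHB

For $\beta\ge1/\sqrt2$, both methods have $\kappa\ge1/2$, so their thresholds are exact. The left side of (2) increases with $\nu$, and therefore NAG has the strictly larger threshold. The relative advantage vanishes as $\beta\to1$, where both thresholds are asymptotic to $(3+2\sqrt2)(1-\beta)$.

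**Table 1: Limits on $\alpha L$, rounded from the formulas.** The fixed-Hessian limit is $2(1+\beta)/(1+\beta-2\beta\nu)$ [11].

| Method | $(\beta,\nu)$ | Fixed Hessian | All reversible streams | A cyclic stream diverges above |
|---|---|---|---|---|
| SHB | (0.9, 1) | 38 | 0.600 | 0.105 |
| NAG | (0.9, 0.9) | 13.6 | 0.824 | 0.116 |
| Default of [13] | (0.999, 0.7) | 6.66 | 0.0297 | 0.00143 |
| Choice of [14] | (0.999, 0.5) | 3.998 | in [1.998, 2] | 0.002 |

## 6 RELATED WORK

### 6.1 Stability of momentum with independent samples

Gitman et al. [11] found the stability region of QHM for a fixed Hessian, on which [14] builds. Assran and Rabbat [2] showed that NAG can diverge on finite sums. Recent work derives mean-square stability conditions for linearized training [1], sparse least squares [9], large-batch regression [16] and stochastic NAG with random curvature [17]. These conditions concern independently sampled data. They do not cover curvature that is correlated with the contents of the buffer.

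### 6.2 Momentum with dependent samples

Accelerated methods with Markovian noise have been analyzed using step sizes or batching that control the effect of the mixing time [5, 8]. The closest work is that of Banman et al. [3]. They model heavy ball under periodic covariate shift as a parametric oscillator and evaluate a Floquet criterion numerically. They leave an analytic description of the stable hyperparameters for future work. Corollary 4.1 gives such a description for the discrete algorithm, in the worst case over reversible streams. To our knowledge, the threshold (2) and the transition at $\beta\nu=1/2$ are new.

Several of our tools are standard. The second-moment operator comes from Markov jump linear systems [7], and was applied to learning algorithms in [12]. Testing a self-adjoint contraction against a positive semidefinite multiplier plus a skew one is the scaling idea of robust control [10]. The addition of phases under Kronecker products appears in [15]. Section 8.3 uses the auxiliary sequence of [14].

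## 7 CONCLUSIONS

On reversible quadratic streams, QHM admits a safe learning rate independent of $\beta$ exactly when $\nu\le1/2$. The threshold is determined for all $\beta\nu\ge1/2$, and for all parameters if the chain has no negative eigenvalues. One window remains open: $\beta\nu<1/2$ and $1/(1-\beta\nu)\le\alpha L<2$, for chains with negative eigenvalues. We do not address non-quadratic losses or almost-sure thresholds.

## 8 APPENDIX

### 8.1 Proof of Theorem 1

We first prove two inequalities for $2\times2$ matrices. We then apply them to a leading eigenvector of the second-moment operator.

Write $X=\begin{bmatrix}x&y\\y'&z\end{bmatrix}$ and use the Frobenius inner product. For symmetric $D,D'$ and real $\tau,\tau'$,
$$\langle X,(D+\tau\Omega)X(D'+\tau'\Omega)^T\rangle=\langle X,DXD'\rangle+2\tau\tau'\det X.\tag{4}$$
Indeed, each mixed term is the trace of a symmetric matrix times $\Omega$, and so vanishes. Define $RX\triangleq BXB^T$. Since $s\le1$,
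$$|X|_R^2\triangleq\langle X,RX\rangle=\|X\|^2+2s^2\det X\ge0.$$

Given $2\times2$ matrices $E,E'$, put $M=I-B^{-1}E$, $M'=I-B^{-1}E'$ and $Y=MXM'^T$. Define
$$Q_{E,E'}(X)\triangleq\langle X,R(X-Y)\rangle,$$
$$\Psi_{E,E'}(X)\triangleq\langle X+Y,R(X-Y)\rangle=2Q_{E,E'}(X)-|X-Y|_R^2.$$
For fixed $X$, the form $Q$ is affine and $\Psi$ is concave in each of $E,E'$ separately. Both are unchanged if we exchange $E,E'$ and transpose $X$. If $B-E=D+\tau\Omega$ and $B-E'=D'+\tau'\Omega$, then (4) gives
$$Q=\|X\|^2-\langle X,DXD'\rangle-2(\tau\tau'-s^2)\det X.\tag{5}$$

**Lemma 1.** *If $E,E'$ are diagonal with entries in $[0,1+s^2]$, then $\Psi\ge0$. If in addition both traces are at most $1+s^2$, then $\Psi\ge Q$.*

*Proof.* By separate concavity, it suffices to take $E=(1+s^2)\Pi$ and $E'=(1+s^2)\Pi'$, where $\Pi,\Pi'$ are diagonal projections. The second claim needs only $\Pi,\Pi'\ne I$. Here $\tau=\tau'=s$ and the entries of $D,D'$ lie in $[-1,1]$, so $Q\ge0$ by (5). Also,
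$$\Psi-Q=\big\langle X,\ (M^TB)X(M'^TB)^T-(M^TBM)X(M'^TBM')^T\big\rangle.\tag{6}$$
We have $M=I-B^T\Pi$, and hence $M^TB-M^TBM=(1+s^2)M^T\Pi$.

If $\Pi\ne I$, then $\Pi B^T\Pi=\Pi$, so $\Pi M=0$ and $U\triangleq M^TB=M^TBM$. For $\Pi=0$ we have $U=B$. For $\Pi$ of rank one, $\det M=0$, so $U=M^TM+s(\det M)\Omega$ is symmetric. Up to symmetry, there are three cases.

- If $\Pi,\Pi'\ne I$, then (6) vanishes. This proves the second claim.
- If $\Pi\ne I$ and $\Pi'=I$, then $M'=s\Omega$, and (6) equals $s(1+s^2)\langle X,UX\Omega\rangle$. This is zero for symmetric $U$. For $U=B$, we get $\Psi=(1+s^2)(\|X\|^2-2s^2\det X)\ge0$.
- If $\Pi=\Pi'=I$, then $Y=s^2\Omega X\Omega^T$. The map $X\mapsto\Omega X\Omega^T$ is a self-adjoint involution that commutes with $R$. Hence $\Psi=(1-s^4)|X|_R^2\ge0$. □

**Lemma 2.** *If $\kappa>1/2$, then $\Psi_{E(h),E(h')}\ge0$ for $h,h'\in\{0,h^*\}$.*

*Proof.* Now $s=1$, $r=2(1-\beta)$ and $|X|_R^2=(x+z)^2+(y-y')^2$. Multiplying $X$ on either side by $B$ or $B^T$ multiplies $|X|_R$ by $\sqrt2$. With $T\triangleq R(X-Y)$, we therefore have
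$$\Psi=2Q-\tfrac14|T|_R^2.$$
Write
$$E=E(h^*)=\begin{bmatrix}a&c\\-c&b\end{bmatrix},\qquad a=h^*,\quad c=\delta a,\quad b=r-\delta^2a.$$
Then $0<a<2$ and $0<b<1$. Expanding with $(1+\delta)^2=2\beta\nu$ and using (2),
$$a(2-a)\,b(2-b)-c^2(2+c)^2=4\beta a\big[(1-\beta)(2-a)-\delta^2a(2-a+\nu a)\big]=0.\tag{7}$$

The pair $(0,0)$ is covered by Lemma 1. The matrix $E(0)={\rm diag}(0,r)$ is a convex combination of $0$ and ${\rm diag}(0,2)$. It remains to pair $E$ with each of the following three matrices.

*Case $E'=E$.* The form $\Psi$ splits over symmetric and antisymmetric $X$. For antisymmetric $X$, we have $Y=(\det M)X$, and $\det M=\beta(1-(1-\nu)a)\in(-1,1)$. Hence $\Psi=(1-(\det M)^2)|X|_R^2\ge0$.

For symmetric $X$, put $d_1=1-a$, $d_2=1-b$ and $\tau=1+c$. By (5),
$$Q=\phi(x,z)+2(\tau^2-d_1d_2)y^2,\qquad\phi(x,z)=(1-d_1^2)x^2+(1-d_2^2)z^2-2(\tau^2-1)xz.$$
The form $\phi$ is positive semidefinite by (7). The matrix $T$ is symmetric, so $|T|_R=|{\rm tr}\,T|$, and
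$${\rm tr}\,T=(2-d_1^2-\tau^2)x+(2-d_2^2-\tau^2)z+2\tau(d_1-d_2)y.$$
The first two terms are the bilinear form of $\phi$ evaluated at $(x,z)$ and $(1,1)$. By Cauchy–Schwarz,
$$|T|_R^2\le\Big[\phi(1,1)+\frac{2\tau^2(d_1-d_2)^2}{\tau^2-d_1d_2}\Big]Q.$$
Let $t=1-d_1d_2\in(0,2)$. Since $|d_1-d_2|\le t$, the fraction is at most
$$\frac{2\tau^2t^2}{\tau^2-1+t}\le\frac{8\tau^2}{\tau^2+1}\le2\tau^2+2.$$
Also $\phi(1,1)\le4-2\tau^2$. Thus $|T|_R^2\le6Q$, and $\Psi\ge0$.

*Case $E'=0$.* Here $T=EXB^T$. With $\zeta=x+\mathrm iy$ and $\omega=z-\mathrm iy'$,
$$Q=a|\zeta|^2+b|\omega|^2-2c\,{\rm Re}(\zeta\bar\omega),\qquad|T|_R^2=2\,|(a+\mathrm ic)\zeta+(b+\mathrm ic)\omega|^2.$$
Let $\ell=r-2\delta^2a$. By (2), $\ell=r\nu a/(2-a+\nu a)>0$. Moreover,
$$ab-c^2=a\ell,\qquad ab+c^2=ar,\qquad a+b+2c=2\kappa a+\ell.$$
So $Q$ is positive definite, and Cauchy–Schwarz gives
$$\tfrac12|T|_R^2\le\frac{(ab+c^2)(a+b+2c)}{ab-c^2}\,Q=\big[r+2\beta(2-a+\nu a)\big]Q\le(2+2\beta)Q.$$
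Hence $\Psi\ge0$.

*Case $E'={\rm diag}(0,2)$.* Write $X$ by columns as $[f+e/2,\ e/2]$, with $f,e\in\mathbb R^2$. Then $T=[Ef,\ Ef+Be]$, and
$$Q=\langle f+e,Ef\rangle+\tfrac12\|e\|^2,\qquad|T|_R^2=2\|Ef+e\|^2.$$
Therefore
$$\Psi=f^T(E+E^T-E^TE)f+\tfrac12\|Ef+e\|^2.$$
The matrix $E+E^T-E^TE$ has diagonal entries $a(2-a)-c^2$ and $b(2-b)-c^2$. Its determinant is $(a(2-b)-c^2)(b(2-a)-c^2)$.

By (7), each of the pairs $\{a(2-a),b(2-b)\}$ and $\{a(2-b),b(2-a)\}$ has product at least $4c^2$. All four numbers lie in $(0,4]$, so each is at least $c^2$. The matrix is thus positive semidefinite, and $\Psi\ge0$. □

**Proof of Theorem 1.**

*Step 1: a margin.* In case (a), let $h_0=\min\{h^*,1/(1-\kappa)\}$. This equals $1+s^2$ if $\kappa\le1/2$, and $h^*$ otherwise. By Lemmas 1 and 2, $\Psi_{E(h),E(h')}\ge0$ at the four corners of $[0,h_0]^2$. At $(0,0)$, Lemma 1 and (5) give $\Psi\ge Q\ge r(y^2+y'^2+z^2)$. Since $E(h)$ is affine in $h$, separate concavity yields
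$$\Psi_{E(h),E(h')}\ge(1-\alpha L/h_0)^2\,r\,(y^2+y'^2+z^2)\qquad(0\le h,h'\le\alpha L).\tag{8}$$
In case (b), we may assume $\kappa<1/2$, since otherwise (a) applies. Then (5) gives, for $0\le h,h'\le2$,
$$Q_{E(h),E(h')}\ge(h+h'-hh')x^2+r(y^2+y'^2+z^2),\tag{9}$$
and $h+h'-hh'\ge0$.

*Step 2: the second-moment operator.* Consider functions $Z$ from the states to symmetric $2d\times2d$ matrices, with inner product $\sum_i\pi_i{\rm tr}(Z(i)Z'(i))$. Let $M_i=I-B^{-1}E(\alpha A_i)$, and define
$$(PZ)(i)=\sum_jP_{ij}Z(j),\qquad(\mathcal MZ)(i)=M_iZ(i)M_i^T,\qquad\mathcal T=\mathcal MP.$$
Extend the stationary chain to time $-1$ and put $Z_k(i)=\mathbb E[w_kw_k^T\mid i_{k-1}=i]$. By the Markov property and reversibility, $\mathbb E[w_kw_k^T\mid i_k=i]=(PZ_k)(i)$. Hence
$$Z_{k+1}=\mathcal TZ_k+F,\tag{10}$$
where $F$ is the covariance of $\alpha B^{-1}(-\xi_k,\delta\xi_k)$.

Let $R$ act on these functions by blocks. The operator $P$ is self-adjoint and commutes with $R$. Expanding $Z=\sum_\chi Z_\chi$ over the eigenvalues $\chi\in[-1,1]$ of $P$, we obtain, for real polynomials $f,g$,
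$$\langle f(P)Z,R\,g(P)Z\rangle=\sum_\chi f(\chi)g(\chi)|Z_\chi|_R^2.\tag{11}$$

Now let $Y=\mathcal MX$. For each state $i$, choose an orthonormal eigenbasis of $\alpha A_i$, with eigenvalues $h_{ij}\in[0,\alpha L]$. In this basis, collect the $(j,l)$ entries of the four blocks of $X(i)$ into a $2\times2$ matrix $X^{ijl}$. Both $\mathcal M$ and $R$ act separately on these matrices, so
$$\langle X+Y,R(X-Y)\rangle=\sum_{i,j,l}\pi_i\,\Psi_{E(h_{ij}),E(h_{il})}(X^{ijl}).\tag{12}$$
The same identity relates $\langle X,R(X-Y)\rangle$ to $Q$. The basis may depend on $i$, so the Hessians need not commute.

*Step 3: the leading eigenvector.* A linear map of a finite-dimensional space that preserves a closed, pointed convex cone with nonempty interior has an eigenvector in that cone whose eigenvalue is its spectral radius [4, Chapter 1]. The map $\mathcal T$ preserves the positive semidefinite functions. Thus $\mathcal TZ=\rho Z$ for some nonzero $Z\succeq0$, where $\rho$ is the spectral radius.

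Suppose $\rho\ge1$. Put $X=PZ$, so that $Y=\mathcal MX=\rho Z$. By (11),
$$\langle X+Y,R(X-Y)\rangle=\sum_\chi(\chi^2-\rho^2)|Z_\chi|_R^2\le0.$$
In case (b), we also have $\langle X,R(X-Y)\rangle=\sum_\chi\chi(\chi-\rho)|Z_\chi|_R^2\le0$. By (8) or (9), all blocks of $X(i)$ vanish except the upper-left block $x(i)\succeq0$.

The functions $X$ and $Z$ have the same mean under $\pi$, and $Z\succeq0$. Hence the lower-right block of $Y(i)=\rho Z(i)$ vanishes for every $i$. That block equals
$$\Big(\frac{\alpha(s+\delta)}{1+s^2}\Big)^2A_ix(i)A_i.$$
It follows that $A_ix(i)=0$, and so $Y=X$, that is, $PZ=\rho Z$. Irreducibility forces $\rho=1$ and $Z=X$ constant. Then $(\sum_i\pi_iA_i)x=0$, so $x=0$. This contradicts $Z\ne0$. □

### 8.2 Proof of Theorem 2

We bound $(I-\mathcal T)^{-1}$ and then use positivity. Here $\delta=0$, and $E(h)={\rm diag}(h,r)$ has trace at most $1+s^2$ for $0\le h\le\beta$. Thus $\Psi\ge Q$ by Lemma 1. At the vertices $\Pi\ne I$ of that lemma, the operator norm of $M$ is at most $\sqrt2$. By convexity, $\|\mathcal M\|\le2$. Also $\|R\|\le2$.

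For an arbitrary $Z$, let $X=PZ$, $Y=\mathcal MX$ and $G=Z-Y$. Write $x,y,y',z$ for the blocks of $X$, and $X^\circ$ for $X$ minus its mean under $\pi$. Put $\mathcal Q=\langle X,R(X-Y)\rangle$. Using $Q\le2\Psi-Q$, then (11),
$$\mathcal Q\le\langle X+2Y,R(X-Y)\rangle=\big\langle(P+2)Z-2G,\ R((P-1)Z+G)\big\rangle\le-\gamma|Z^\circ|_R^2+14\|Z\|\|G\|.$$
The last step uses $(\chi+2)(\chi-1)\le-\gamma$ for $\chi\ne1$, and $\langle G,RG\rangle\ge0$. Since $|X^\circ|_R\le|Z^\circ|_R$,
$$\Lambda\triangleq\mathcal Q+\gamma|X^\circ|_R^2\le14\|Z\|\|G\|.\tag{13}$$

Next we bound $\Lambda$ from below. Write $\langle x,Ax\rangle=\sum_i\pi_i{\rm tr}(x(i)A_ix(i))$. By (9) and $\alpha L\le1$,
$$\mathcal Q\ge\alpha\langle x,Ax\rangle+(1-\beta)(\|y\|^2+\|y'\|^2+\|z\|^2).$$
The definition of $|\cdot|_R$ gives
$$|X^\circ|_R^2\ge(1-s^2)\|x^\circ\|^2\ge(1-2\kappa)\|x^\circ\|^2,\qquad|X^\circ|_R^2\ge\|x^\circ+s^2z^\circ\|^2\ge\tfrac12\|x^\circ\|^2-\|z\|^2.$$
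Consequently $\gamma\max\{1-2\kappa,1-\beta\}\|x^\circ\|^2\le2\Lambda$.

The mean $\bar x$ satisfies $\mu\|\bar x\|^2\le\langle\bar x,A\bar x\rangle\le2\langle x,Ax\rangle+2L\|x^\circ\|^2$. Hence $\mu\|x\|^2\le2\langle x,Ax\rangle+3L\|x^\circ\|^2$. By the definition of $\lambda$, we get $\lambda\|x\|^2\le8\Lambda$, and so $\lambda\|X\|^2\le9\Lambda$.

From $\|Z\|\le2\|X\|+\|G\|$ we obtain $\|Z\|^2\le4\|X\|^2+2\|Z\|\|G\|$. Together with (13), this gives $\|Z\|\le K\|(I-\mathcal T)Z\|$, where $K=506/\lambda$.

The spectral radius of $\mathcal T$ is an eigenvalue, and it is below one by Theorem 1. It is therefore at most $1-1/K$. For $\varrho=1-1/(2K)$,
$$\sum_{j\ge0}\varrho^{-j-1}\mathcal T^j=(\varrho-\mathcal T)^{-1},\qquad\|(\varrho-\mathcal T)^{-1}\|\le2K.$$

Let $\varphi(Z)$ be the mean trace of the upper-left block. It is nonnegative on $Z\succeq0$, and $|\varphi(Z)|\le\sqrt d\|Z\|$. By (10),
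$$\mathbb E\|\theta_k\|^2=\varphi(\mathcal T^kZ_0)+\sum_{j<k}\varphi(\mathcal T^jF)\le2K\sqrt d\,\varrho^k\|Z_0\|+K\sqrt d\,\|F\|.$$
Finally, $\|Z_0\|=\|\theta_0\|^2$ and $\|F\|\le\alpha^2\|\Sigma\|_F$. □

### 8.3 Proof of Theorem 3

Let $u_k=\frac{\alpha\kappa}{1-\beta}m_{k-1}$ and $\eta_k=\theta_k-u_k$. A step on a scalar loss of curvature $h/\alpha$ is
$$\eta^+=\eta-h\theta,\qquad u^+=\beta u+\kappa h\theta,\qquad\theta=\eta+u.\tag{14}$$
A step of curvature zero keeps $\eta$ and multiplies $u$ by $\beta$. Let $(\eta^{(n)},u^{(n)})$ be the orbit of $(1,0)$ under (14), and define
$$f(p)=\sum_{n\ge1}p(1-p)^{n-1}(\eta^{(n)})^2.$$

**Lemma 3.** *Suppose $0<h\le\alpha L$ and $f(p)>1$ for some $p\in(0,1)$. Let $A_0=0$, $A_1=h/\alpha$, $P_{10}=p$ and $P_{01}=q$. For all sufficiently small $q>0$, this stream has the properties in Theorem 3.*

*Proof.* The chain is reversible, and its second eigenvalue $1-p-q$ is positive for small $q$. Call a sojourn in state 1 a burst, and a sojourn in state 0 a pause.

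Choose a finite set $S$ of indices $n\ge1$ with $\eta^{(n)}\ne0$, and a number $c<1$, such that
$$f_0\triangleq c\sum_{n\in S}p(1-p)^{n-1}(\eta^{(n)})^2>1.$$
By continuity and homogeneity, there are $\epsilon\in(0,1/2)$ and $K<\infty$ with the following property. If $|u|\le\epsilon|\eta|$, a burst of length $n\in S$ multiplies $\eta^2$ by at least $c(\eta^{(n)})^2$ and ends with $|u|\le K|\eta|$. A pause of length at least $n_0$, where $K\beta^{n_0}\le\epsilon$, then restores $|u|\le\epsilon|\eta|$.

For small $q$, we can choose $n_1$ so that
$$\Theta\triangleq f_0\Pr(n_0\le\text{pause length}\le n_1)>1.$$
Call a burst and the following pause a good cycle if their lengths lie in $S$ and in $[n_0,n_1]$. A good cycle lasts at most $N=\max S+n_1$ steps and ends with $|\theta|\ge|\eta|/2$. Sojourn lengths are independent and geometric. Restricting to paths that start in state 1 with $j$ good cycles gives
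$$\sum_{k\le Nj}\mathbb E\,\theta_k^2\ge\tfrac14\pi_1\Theta^j\theta_0^2.$$
Hence $\limsup_k(\mathbb E\,\theta_k^2)^{1/k}\ge\Theta^{1/N}>1$. □

**Proof of Theorem 3.** If $\kappa\le1/2$, take $h=\alpha L>2$. Then $f(p)\ge p(1-h)^2>1$ for $p$ close to 1, and Lemma 3 applies.

Suppose $\kappa>1/2$. Take $h^*<h<\min\{2,\alpha L\}$, and set
$$t=(1-\beta)(\beta/\delta-1),\qquad p=t/(1+t).$$
Here $t>0$, because $(1+\delta)^2=2\kappa<(1+\beta)^2$. We may assume $f(p)<\infty$.

Let $\langle\cdot\rangle$ denote the average along the orbit with weights $p(1-p)^n$, $n\ge0$. All quadratic averages are finite, since $h\theta=\eta-\eta^+$ and $u=\theta-\eta$. For any quantity that vanishes at $n=0$, advancing by one step multiplies its average by $1+t$. Define
$$\Delta\triangleq\langle\eta^2-(\eta^+)^2\rangle=p(1-f(p)),\qquad V\triangleq\beta h\langle u\theta\rangle+\tfrac12\kappa h^2\langle\theta^2\rangle.$$
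Applying (14) to $\eta^2$, $u^2$ and $\eta u$ gives
$$\Delta=h(2-h)\langle\theta^2\rangle-2h\langle u\theta\rangle,$$
$$(t+1-\beta^2)\langle u^2\rangle=2\kappa V,\qquad(t+1-\beta)\langle\eta u\rangle=\tfrac12\kappa\Delta-V.$$
In particular $V>0$, because $u^{(1)}=\kappa h\ne0$.

Use the first equation to eliminate $\langle\theta^2\rangle$ from $V$, and the other two to compute $\langle u\theta\rangle=\langle u^2\rangle+\langle\eta u\rangle$. This yields
$$V=\Gamma\langle u\theta\rangle+\frac{\kappa h}{2(2-h)}\Delta,\qquad\langle u\theta\rangle=\psi V+\frac{\kappa}{2(t+1-\beta)}\Delta,$$
where
$$\Gamma=\beta h\Big(1+\frac{\nu h}{2-h}\Big),\qquad\psi=\frac{2\kappa}{t+1-\beta^2}-\frac1{t+1-\beta}=\frac{\delta^2}{\beta(1-\beta)}.$$
Thus $(1-\Gamma\psi)V$ is a positive multiple of $\Delta$. By (2), $h>h^*$ means exactly that $\Gamma\psi>1$. Hence $\Delta<0$ and $f(p)>1$, and Lemma 3 applies. □

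### 8.4 Proof of Proposition 4.2

Let $\omega$ be the angle $180^\circ/n$, with $n\ge3$. Put $a_k=(\cos k\omega,\sin k\omega)$ and $A_k=La_ka_k^T$. These matrices have period $n$ and average $LI/2$. Take the chain that visits them cyclically, with $\Sigma=0$ and $\theta_0=a_0$.

Condition on $i_0=0$, which has probability $1/n$. With $h=\alpha L$ and $y_k=a_k^T\theta_k$, unrolling (1) gives
$$y_k=\cos k\omega-h\sum_{j<k}(1-\kappa\beta^{k-1-j})\cos((k-j)\omega)\,y_j.$$
Suppose $\limsup_k|y_k|^{1/k}\le1$. Then, for $t\in[0,1)$,
$$\Phi(t)\sum_{k\ge0}y_kt^k={\rm Re}\frac1{1-te^{\mathrm i\omega}}>0,\qquad\Phi(t)=1+h\,{\rm Re}\Big[\frac{te^{\mathrm i\omega}}{1-te^{\mathrm i\omega}}-\frac{\kappa te^{\mathrm i\omega}}{1-\beta te^{\mathrm i\omega}}\Big].$$
We have $\Phi(0)=1$, while
$$\Phi(1)\to1-h\Big(\frac12+\frac{\kappa}{1-\beta}\Big)<0\qquad(n\to\infty).$$
For large $n$, the function $\Phi$ therefore vanishes somewhere in $(0,1)$, which is a contradiction. Thus $\limsup_k|y_k|^{1/k}>1$, and the claim follows from $\mathbb E\|\theta_k\|^2\ge y_k^2/n$. □
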